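# Error of the Riemannian median for Laplace distributions on the space of symmetric positive definite matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The centre of a Riemannian Laplace distribution on the space $\mathcal P_m$ of $m\times m$ symmetric positive definite matrices is estimated by the Riemannian median, which is known to be consistent. This paper determines the error of that estimate up to absolute constants, for every $m\ge2$ and every admissible dispersion. The sample size $N$ must exceed an absolute constant, and up to $c_0N$ adversarial outliers may be added, where $c_0>0$ is absolute. Without outliers, the median is minimax optimal up to constants, down to failure probability $e^{-c_0N}$. With outliers, the bound is attained by the median, which yields a necessary and sufficient condition for consistency. The shape of the median, that is, its normalisation to determinant one, undergoes a transition. At the population level and for $m\ge5$, its maximum bias is bounded uniformly in the dispersion if the proportion of outliers is below $1/(1+\sqrt{(m+1)/3})$, and is unbounded if the proportion is above this value. A formula for the threshold is given for all $m\ge2$.

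## 1 Introduction

Covariance matrices are the raw data of many procedures in imaging and signal processing, and they are often corrupted by outliers. To model such data, Hajri, Ilea, Said, Bombrun and Berthoumieu [1] introduced the Riemannian Laplace distribution $\mathcal L(\bar Y,\sigma)$. Its density with respect to the Riemannian volume is proportional to $\exp[-d(Y,\bar Y)/\sigma]$, where $d$ is Rao's distance, and it is defined for $\sigma$ below a critical value $\sigma_m$. They proved that the maximum likelihood estimate of $\bar Y$ is the Riemannian median $\hat Y_N$, and that $\hat Y_N\to\bar Y$ almost surely [1, Propositions 3.3 and 3.6]. This result concerns fixed $m$ and $\sigma$, gives no rate, and allows no outliers.

Rates have been obtained since. For radial distributions on a fixed symmetric space, with bounded parameter set, Chen [2] proved the rate $N^{-1/2}$ up to logarithms, together with a minimax lower bound. Schötz [3] proved a mean squared error $O(1/N)$ for medians in Hadamard spaces, under a non-degeneracy condition, as well as exponential tail bounds and the breakdown point $1/2$. In Euclidean space, Minsker and Strawn [4] gave dimension-free deviation bounds, and the bias caused by outliers is known to grow with the dimension [5]. These works do not determine the joint effect of $m$, $\sigma$ and the outliers on $\mathcal P_m$.

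The present paper does so. Put
$$D=\frac{m(m+1)}2,\qquad \delta=1-\frac{\sigma}{\sigma_m},\qquad R=\mathbb E\,d(Y,\bar Y).$$
Suppose that $K\le c_0N$ arbitrary points are added to $N$ independent observations. The main result, Proposition 4.1, states that for $1\le x\le c_0N$, with probability at least $1-e^{-x}$, the error of the median is at most an absolute constant times
$$\frac{\sigma D}{\sqrt N}+\sqrt{\frac{\sigma Rx}{N}}+\frac{RK}{N},\qquad\text{where}\quad R\asymp\sigma\Big(\frac{m^2}{\sqrt\delta}+\frac m\delta\Big).\tag{1}$$
No estimator improves on the first two terms, and the third is attained by the median. For $K=0$ and $x=1$, the usual comparison with flat space gives $R/\sqrt N$ (Lemma 4.2). This exceeds (1) by a factor of order at least $\delta^{-1/2}$, so negative curvature has to be used quantitatively.

Section 2 collects the geometric tools. In particular, it writes the curvature part of the Hessian of $d^2$ as the Dirichlet form of a weighted graph.

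Section 3 computes $\sigma_m$ and the order of $R$, and shows that no eigenvalue dominates the logarithm of a typical observation.

Section 4 proves (1), a stronger bound for the shape, and the lower bounds. The strategy of combining geodesic convexity with a spectral gap, obtained through Cheeger's inequality, comes from work on operator scaling and Tyler's estimator [6, 7]. It is joined here with a truncation argument in the manner of De Giorgi.

Section 5 finds the proportion of outliers at which the shape ceases to be stable uniformly in $\sigma$. The underlying idea is that of asymptotic slopes of averaged Busemann functions, as in Kapovich, Leeb and Millson [8].

Throughout, $m\ge2$. The letters $c,C$ denote positive absolute constants, which may change from line to line. The symbols $\lesssim,\gtrsim,\asymp$ hide only absolute constants.

## 2 Riemannian geometry of $\mathcal P_m$

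This section recalls some standard inequalities, and then describes the Hessian of the squared distance.

For a symmetric matrix $H$, write $|H|$ for the Frobenius norm, $\|H\|$ for the operator norm, $H^\circ$ for the traceless part, and $\operatorname{eig}H$ for the vector of eigenvalues in decreasing order. The transpose is denoted by $\dagger$. Rao's distance
$$d(Y,Y')=|\log(Y^{-1/2}Y'Y^{-1/2})|$$
is geodesically convex, and invariant under congruences and inversion.

Call $(\det Y)^{-1/m}Y$ the *shape* of $Y$, and put $t(Y)=m^{-1/2}\log\det Y$. If $d_S$ denotes Rao's distance between shapes, then
$$d^2(Y,Y')=(t(Y)-t(Y'))^2+d_S^2(Y,Y').$$
The exponential metric increasing property and the log-majorisation of eigenvalues of products [9] give
$$|A-B|\le d(e^A,e^B)\le|\operatorname{eig}A+\operatorname{eig}(-B)|,\qquad\|\log(e^{-B/2}e^Ae^{-B/2})\|\le\|A\|+\|B\|.\tag{2}$$

Let $\det_jX$ be the $j$th leading principal minor of $X$, and put $a_j(X)=\log(\det_jX/\det_{j-1}X)$. Then
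$$|a(X)-a(X')|\le d(X,X').\tag{3}$$
Indeed, a curve $X=BB^\dagger$ with $B$ lower triangular has speed $|E+E^\dagger|$, where $E=B^{-1}\dot B$, and the diagonal of $E+E^\dagger$ is $\dot a$.

Set $k(z)=\frac z2\coth\frac z2-1$, so that $0\le k(z)\le|z|/2$. For $M\in\mathcal P_m$, with eigenvalues $e^{r_i}$ and orthonormal eigenvectors $v_i$, define a quadratic form on symmetric matrices by
$$Q_M(F)=\sum_{i,j}k(r_i-r_j)(v_i^\dagger Fv_j)^2\le\|\log M\|\,|F|^2 .$$
The Hessian formula in the next lemma is classical. Part (ii) is an operator norm counterpart of the self-concordance of $d^2$ proved in [10].

**Lemma 2.1.** *Fix $Y\in\mathcal P_m$ and an orthonormal basis. For diagonal $H$, put $f(H)=\frac12d^2(Y,e^H)$ and $M(H)=e^{-H/2}Ye^{-H/2}$. Then $\nabla f(H)$ is the diagonal part of $-\log M(H)$, and the Hessian of $f$ at $H$ is $|F|^2+Q_{M(H)}(F)$. Moreover, the following hold for diagonal $F$.*

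*(i) $Q_M(F)=\sum_{i<j}w_{ij}(F_{ii}-F_{jj})^2$, with symmetric weights $w_{ij}\ge0$ such that $\sum_{j\ne i}w_{ij}\le\|\log M\|$.*

*(ii) If $\|F\|\le1$ and $0\le s\le1$, then $e^{-4}Q_Y(F)\le Q_{M(sF)}(F)\le e^4Q_Y(F)$.*

*Proof.* In the direction $F$ one has $\dot M=-\frac12(FM+MF)$, so $\dot f=-\operatorname{tr}(F\log M)$. For $v\in\mathbb R$, put $P=e^vM(I+e^vM)^{-1}$ and $S=P-P^2$. Then
$$\log M=\int_{\mathbb R}\Big(P-\frac{e^v}{1+e^v}I\Big)dv,\qquad\int_{\mathbb R}S\,dv=I,$$
$$\dot P=-\tfrac12(FP+PF-2PFP)=-\tfrac12\big(FS+SF+[P,[P,F]]\big).$$
Hence the Hessian is $|F|^2+\frac12\int|[P,F]|^2dv$. The function $p(v)=e^v/(1+e^v)$ satisfies $\int(p(v+z)-p(v))^2dv=2k(z)$. Computing in an eigenbasis of $M$ therefore identifies the second term with $Q_M(F)$.

Computing in the fixed basis gives (i), with $w_{ij}=\int P_{ij}^2\,dv$ and $\sum_{j\ne i}w_{ij}=Q_M(e_ie_i^\dagger)$.

For (ii), put $B=[P,F]$. Since $0\le P\le I$, both $|[S,F]|$ and $|[P,B]|$ are at most $|B|$. Thus
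$$|\dot B|=\tfrac12\big|F[S,F]+[S,F]F+[[P,B],F]\big|\le2|B|.$$
Integrate in $s$, and then in $v$. □

## 3 Properties of $\mathcal L(\bar Y,\sigma)$

Paragraph 3.1 studies the distance from an observation to the centre, and Paragraph 3.2 its direction. By invariance, take $\bar Y=I$. For $Y\sim\mathcal L(I,\sigma)$, write
$$\beta=1/\sigma,\quad Z=\log Y,\quad\ell=|Z|,\quad u=Z/\ell,\quad T=t(Y),\quad L=|Z^\circ|,$$
so that $\ell^2=T^2+L^2$. Put
$$\rho_i=\frac{m+1}2-i,\qquad h=|\rho|=\sqrt{\frac{m(m^2-1)}{12}}\in\Big[\frac{m^{3/2}}4,\frac{m^{3/2}}{\sqrt{12}}\Big].$$
In polar coordinates [1, Section 3.2], $Z=U^\dagger\operatorname{diag}(r)U$, where $U$ is uniform on $\mathrm{SO}(m)$ and independent of $r$. With $r_{ij}=r_i-r_j$, the density of $r$ is proportional to
$$e^{-\beta|r|+\langle\rho,r\rangle}\prod_{i<j}(1-e^{-r_{ij}}),\qquad r_1>\dots>r_m.\tag{4}$$

Put $\Sigma=\sum_{i<j}k(r_{ij})$, and note that $\Sigma\le\langle\rho,r\rangle\le h\ell$. Since $\mathrm O(m)$ acts irreducibly on traceless symmetric matrices,
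$$\mathbb E[Q_Y(F)\mid r]=\frac{\Sigma\,|F^\circ|^2}{D-1}.\tag{5}$$

### 3.1 The critical dispersion and the mean distance

The value of $\sigma_m$ reflects the classical rate of volume growth of $\mathcal P_m$ (see [11]). The point of the next proposition is the uniformity in (ii).

**Proposition 3.1.** *One has $\sigma_m=1/h$. For $0<\sigma<\sigma_m$, the following hold.*

*(i) $\beta R=D+\mathbb E\Sigma$, and so $\sigma D\le R\le\sigma D/\delta$.*

*(ii) $R\asymp\sigma(m^2\delta^{-1/2}+m\delta^{-1})$ and $\mathbb E\ell^2\lesssim R^2$. With $q=\lceil m/4\rceil$, one has $\mathbb E\ell^{-q}\le(C/R)^q$, and hence $\mathbb E\ell^{-1}\lesssim1/R$.*

*(iii) Fix $m$ and let $\sigma\uparrow\sigma_m$. Then $r/\ell\to\rho/h$ in probability, and $(\beta-h)\ell$ converges in law to a Gamma variable $\Lambda$ with shape $(m+1)/2$ and scale $1$.*

*Proof.* Integrate (4) over the sphere $|r|=z$. By Laplace's method at the interior point $\rho/h$, the result is $z^{(m-1)/2}e^{-(\beta-h)z}g_m(z)$, where $g_m$ does not depend on $\beta$, is bounded, and has a positive limit at infinity. This gives $\sigma_m=1/h$, so that $\beta-h=\beta\delta$. By dominated convergence, it also gives the limit law in (iii).

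For a vector field $W$, integration by parts in (4) gives
$$\mathbb E\Big[\frac{\beta\langle r,W\rangle}{\ell}-\langle\rho,W\rangle\Big]=\mathbb E\Big[\operatorname{div}W+\sum_{i<j}\frac{W_i-W_j}{e^{r_{ij}}-1}\Big].\tag{6}$$
There are no boundary terms for the fields used below, because (4) vanishes on the walls, is $O(|r|^{D-m})$ at the origin, and decays exponentially.

Put $\varphi(z)=z/(e^z-1)=1+k(z)-z/2$ and $\Phi=\sum_{i<j}\varphi(r_{ij})$. The choice $W=r$ gives (i), and also $(\beta-h)R\le m+\mathbb E\Phi$. The choice $W=\rho$ gives
$$\mathbb E\frac{\langle\rho,r\rangle}\ell\ge\sigma h^2,\qquad\mathbb E\sum_{i<j}\frac{j-i}{e^{r_{ij}}-1}\le h(\beta-h).$$
The first inequality says that $\mathbb E|r/\ell-\rho/h|^2\le2\delta$, which completes (iii).

Let $R_*=\sigma(m^2\delta^{-1/2}+m\delta^{-1})$. Since $\varphi$ decreases, $\varphi(y)\le z/(e^y-1)+\varphi(z)$ for all $y,z>0$. Take $y=r_{ij}$ and $z=(j-i)/J$ with $J>0$, and use $\int_0^\infty\varphi<2$. This gives
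$$(\beta-h)R\le m+\frac{h(\beta-h)}J+2mJ .$$
Optimising in $J$ yields $R\lesssim m/(\beta-h)+\sqrt{mh/(\beta-h)}$, which is $\lesssim R_*$ when $\beta\le2h$. When $\beta>2h$, part (i) gives $R\le2\sigma D\lesssim R_*$.

Now let $0\le p\le(m-1)/4$. The choices $W=\ell^{-p-1}r$ and $W=\ell^{-p}\rho$ in (6) give
$$\mathbb E[(m-1-p+\Phi)\ell^{-p-1}]=\beta\,\mathbb E\ell^{-p}-\mathbb E[\langle\rho,r\rangle\ell^{-p-1}],$$
$$\beta\,\mathbb E[\langle\rho,r\rangle\ell^{-p-1}]\ge h^2\,\mathbb E\ell^{-p}-ph\,\mathbb E\ell^{-p-1}.$$
Since $m-1-2p\ge m/4$ and $\beta-h^2/\beta\le2\beta\delta$, it follows that
$$\mathbb E[(m/4+\Phi)\ell^{-p-1}]\le2\beta\delta\,\mathbb E\ell^{-p}.\tag{7}$$
Put $z=\mathbb E\ell^{-p-1}/\mathbb E\ell^{-p}$. By (7), $z\le8\beta\delta/m$.

At least $m/2$ of the $r_i$ satisfy $|r_i|\le\ell\sqrt{2/m}$. This range is covered by at most $1+3\ell/\sqrt m$ unit intervals. Counting pairs in a common interval, with the Cauchy–Schwarz inequality, gives $m+\Phi\gtrsim m^2/(1+\ell/\sqrt m)$. The function $y\mapsto y^2/(y+m^{-1/2})$ is convex. So (7) and Jensen's inequality, under the law weighted by $\ell^{-p}$, give
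$$\frac{z^2}{z+m^{-1/2}}\lesssim\frac{\beta\delta}{m^2}.$$
As $\beta\gtrsim m^{3/2}$, this implies $z\lesssim\beta\sqrt\delta/m^2$.

The two bounds on $z$ give $z\lesssim1/R_*$. Taking $p=0$ proves $R\ge1/\mathbb E\ell^{-1}\gtrsim R_*$. Multiplying over $p=0,\dots,q-1$ proves the bound on $\mathbb E\ell^{-q}$. Finally, (4) is log-concave, so $\mathbb E|r|^2\lesssim(\mathbb E|r|)^2$ by Borell's lemma [12]. □

### 3.2 The direction of an observation

**Lemma 3.2.** *The variable $T$ is symmetric given $Z^\circ$, and the following hold.*

*(i) Given $\ell$, the ratio $|T|/\ell$ is stochastically dominated by the absolute value of one coordinate of a uniform point on the unit sphere of $\mathbb R^D$. In particular, $\mathbb E(T/\ell)^2\le1/D$ and $\mathbb EL^{-1}\lesssim1/R$.*

*(ii) $\mathbb E[\ell^{-1}e^{\beta T^2/(4\ell)}]\lesssim1/R$.*

*(iii) $\mathbb P(\sqrt m\,\|u\|>z)\le Ce^{-cz^2}$ for all $z\ge0$.*

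*Proof.* The Lebesgue density of $Z$ is proportional to
$$e^{-\beta|Z|}\prod_{i<j}\frac{\sinh(r_{ij}/2)}{r_{ij}/2}.$$
The product depends only on $Z^\circ$, and increases along rays. This proves the symmetry and the domination in (i). As $D\ge3$, the domination gives $\mathbb E[\ell/L\mid\ell]\le\pi/2$, which completes (i). The same monotonicity shows that $\beta\ell$ dominates a Gamma variable with shape $D$. Hence
$$\mathbb P(\beta\ell<D/8)\le(D/8)^D/D!\le e^{-D}.\tag{8}$$

(ii) Given $Z^\circ$, the density of $T$ is proportional to $e^{-\psi(T)}$, where $\psi(T)=\beta(\ell(T)-L)\ge\beta T^2/(2\ell(T))$. By convexity, $\psi(T/2)\le\psi(T)/2$. Therefore
$$\int\frac{e^{-\psi(T)/2}}{\ell(T)}\,dT\le\int\frac{e^{-\psi(T/2)}}{\ell(T/2)}\,dT=2\int\frac{e^{-\psi(T)}}{\ell(T)}\,dT,$$
and the expectation in (ii) is at most $2\mathbb E\ell^{-1}$.

(iii) Let $v$ be a unit vector and $s=\pm\sigma h/2$, so that $|s|\le1/2$. By Lemma 2.1 and (2), the second derivative of $\frac12d^2(Y,e^{s'vv^\dagger})$ is at most $2+\|Z\|$ for $|s'|\le1$. Hence
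$$d(Y,e^{svv^\dagger})\le\ell-s\,v^\dagger uv+s^2\big(\ell^{-1}+\tfrac12\|u\|\big).$$
The normalising constant of $\mathcal L(\bar Y,\sigma)$ does not depend on $\bar Y$, so $\mathbb E\exp[\beta(\ell-d(Y,e^{svv^\dagger}))]=1$. Sum this over both signs and over a $1/4$-net of the sphere with at most $9^m$ points. Some $v$ in the net has $|v^\dagger uv|\ge\|u\|/2$, and so
$$\mathbb E\exp\Big[\frac{h\|u\|}8-\frac{h^2}{4\beta\ell}\Big]\le2\cdot9^m .$$
With (8) and $h^2/D\le m/6$, this gives
$$\mathbb P(\sqrt m\|u\|>z)\le e^{-D}+2\cdot9^me^{m/3-mz/32}.$$
Only $z\le\sqrt m$ needs to be considered, so (iii) follows. □

## 4 Estimation of $\bar Y$ in the presence of outliers

The main results of this section are Proposition 4.1, which bounds the error of the median, and Proposition 4.4, which gives the lower bounds.

Let $Y_1,\dots,Y_N$ be independent with law $\mathcal L(\bar Y,\sigma)$, and put $V(y)=\sum_nd(Y_n,y)$. Let $\mathcal M_K$ be the set of all medians of all samples formed by adding $K$ points to $Y_1,\dots,Y_N$. The added points may depend on the observations. Then
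$$y\in\mathcal M_K\iff V(z)\ge V(y)-K\,d(y,z)\ \text{ for all }z.\tag{9}$$
One implication is the triangle inequality. For the other, add $K$ copies of $y$. In particular, $\mathcal M_0\subset\mathcal M_K$. The worst errors are
$$\Delta_K=\sup_{y\in\mathcal M_K}d(y,\bar Y),\qquad\Delta_K^S=\sup_{y\in\mathcal M_K}d_S(y,\bar Y),$$
and their laws do not depend on $\bar Y$.

**Proposition 4.1 (Error of the median).** *There are absolute constants $c_0,C>0$ with the following property. Let $m\ge2$, $0<\sigma<\sigma_m$, $1\le x\le c_0N$ and $0\le K\le c_0N$. Then, with probability at least $1-e^{-x}$,*
$$\Delta_K\le C\Big(\frac{\sigma D}{\sqrt N}+\sqrt{\frac{\sigma Rx}N}+\frac{RK}N\Big),\tag{10}$$
$$\Delta_K^S\le C\sigma\sqrt{\frac{D(D+x)}N}+C\,\frac KN\times\begin{cases}\sigma D&\text{if }K\le c_0N/\sqrt m,\\ R&\text{otherwise.}\end{cases}\tag{11}$$

### 4.1 Two preparatory lemmas

Take $\bar Y=I$, and use the notation of Section 3 with an index $n$. Say that an event is *likely* if it has probability at least $1-Ce^{-x}$. The constant $c_0$ is taken small with respect to the constants met along the way. Thus $N$ is large, events of probability $1-Ce^{-cN}$ are likely, and the number
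$$\alpha=\sqrt{\frac{1+x/m^2}N}+\frac KN$$
is small. It suffices to prove that (10) and (11) are likely, since one may then replace $x$ by $x+\log C$ and decrease $c_0$.

Concentration on products of rotation groups will be used in the following form. If $g$ is $b$-Lipschitz on $\mathrm{SO}(m)^N$, for the $\ell^2$ sum of Frobenius distances, then
$$\mathbb P(|g-\mathbb Eg|\ge z)\le2e^{-cmz^2/b^2}.\tag{12}$$
This is [13, Theorem 5.17] for $m\ge3$. For $m=2$ it follows by tensorising the logarithmic Sobolev inequality on the circle.

The first lemma contains the flat comparison argument, in the spirit of [3, 4].

**Lemma 4.2.** *Put $G=\sum_nu_n$. The following are likely.*

*(i) $\sum_n\|u_n\|^2\lesssim N/m$, and $G=G'+G''$ with $\|G'\|\lesssim\sqrt{N/m}$ and $|G''|\lesssim\sqrt{Nx}/m$.*

*(ii) $\Delta_K\le C_1R\alpha$, for an absolute constant $C_1$.*

*Proof.* (i) The first claim follows from Lemma 3.2(iii) and Chernoff's bound. The scalar part of $G$ has norm $|\sum T_n/\ell_n|$. By Lemma 3.2(i), the summands are symmetric and sub-Gaussian at scale $1/m$. So it is likely that this norm is $\lesssim\sqrt{Nx}/m$.

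Condition on eigenvalues for which the first claim holds. Then $G^\circ$ is a centred function of $(U_n)$, with Lipschitz constant $\lesssim\sqrt{N/m}$. Applying (12) to $v^\dagger G^\circ v$ over a $1/4$-net gives $\mathbb E\|G^\circ\|\le C\sqrt{N/m}$. The Frobenius distance from $G^\circ$ to the operator norm ball of radius $2C\sqrt{N/m}$ therefore vanishes with probability at least $1/2$. By (12), it is likely that this distance is $\lesssim\sqrt{Nx}/m$.

(ii) By (2),
$$d(Y_n,e^H)\ge|Z_n-H|\ge\ell_n-\langle u_n,H\rangle+\frac{|H|^2-\langle u_n,H\rangle^2}{2(\ell_n+|H|)}.$$
Invariance and Lemma 3.2(i) give $\mathbb E\langle u,H\rangle^2\le|H|^2/(D-1)\le|H|^2/2$. The Hilbert–Schmidt norm of $\sum_n(u_n\otimes u_n-\mathbb E\,u\otimes u)$ has mean at most $\sqrt N$. By the bounded differences inequality, it is likely to be at most $N/10$. It is also likely that $\ell_n\le10R$ for at least $4N/5$ indices. On these events,
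$$V(e^H)-V(I)\ge-|G||H|+\frac{N|H|^2}{110R}\qquad\text{for all }|H|\le R.$$

If $e^H\in\mathcal M_K$, then (9) and convexity give $V(e^{sH})-V(I)\le Ks|H|$ for $0\le s\le1$. Hence
$$\min(|H|,R)\le110R(|G|+K)/N\lesssim R\alpha.$$
Since $\alpha$ is small, the minimum is $|H|$. □

When $R\le2\sigma D$, Lemma 4.2 already gives (11). Suppose instead that $R>2\sigma D$. Then Proposition 3.1(i) gives $\beta R/2\le\mathbb E\Sigma\le hR$. It follows that
$$\mathbb E\Sigma\ge hR/2,\qquad\sigma D\asymp\sqrt m,\qquad\lambda:=R/\sqrt m\ge1.\tag{13}$$
Call an observation *regular* if $\Sigma\ge hR/8$, $\ell\le AR$ and $\|Z\|\le A\lambda$, where $A$ is a large absolute constant. A regular observation has $\ell\ge R/8$.

**Lemma 4.3 (Spectral gap).** *Suppose that $R>2\sigma D$. Let $Q=\sum Q_{Y_n}$, the sum being over regular observations. It is likely that at least $cN$ observations are regular, and that*
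$$Q(F)\ge cN\lambda|F|^2$$
*for every positive or negative semidefinite $F$ of rank at most $m/2$.*

*Proof.* By (13) and $\mathbb E\Sigma^2\lesssim h^2R^2$, the Paley–Zygmund inequality gives $\mathbb P(\Sigma\ge hR/8)\ge c$. Markov's inequality and Lemma 3.2(iii) then show, for large $A$, that an observation is regular with probability at least $c/2$. This proves the first claim. Condition on eigenvalues for which it holds.

The seminorm $\sqrt Q$ is at most $\sqrt{AN\lambda}\,|\cdot|$. Let $\Pi$ be an orthogonal projection of rank $j$, with $1\le j\le m/2$. Then $|\Pi^\circ|^2\ge j/2$, so $\mathbb EQ(\Pi)\ge c_1N\lambda j$ by (5). As a function of $(U_n)$, the quantity $\sqrt{Q(\Pi)}$ is $2\sqrt{A\lambda}$-Lipschitz. By (12) its variance is $\lesssim\lambda/m$, and, as $N$ is large,
$$\mathbb P\big(Q(\Pi)\le c_1N\lambda j/4\big)\le2e^{-cNmj}.$$

The projections of rank $j$ have an $\epsilon\sqrt j$-net with at most $(C/\epsilon)^{mj}$ elements. To see this, take a net of the $m\times j$ matrices $B$ with orthonormal columns, and map $B$ to $BB^\dagger$. Choose a small absolute $\epsilon$, and take a union bound over the nets and over $j$. With probability at least $1-Ce^{-cN}$,
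$$Q(\Pi)\ge c_2N\lambda\operatorname{rank}\Pi\qquad\text{for all projections of rank at most }m/2.$$

It remains to run Cheeger's argument. In an eigenbasis of $F$, Lemma 2.1(i) represents $Q$ by weights $w_{ij}$ whose row sums are at most $AN\lambda$. Hence
$$c_2N\lambda|F|^2\le\int_0^\infty Q(\mathbf 1_{\{F^2>s\}})\,ds=\sum_{i<j}w_{ij}|F_{ii}^2-F_{jj}^2|\le\sqrt{Q(F)}\,\sqrt{2AN\lambda}\,|F|.\qquad\square$$

### 4.2 The upper bounds

*Proof of Proposition 4.1.* The first two steps prove (11) when $R>2\sigma D$. The third deduces (10) in all cases.

**Step 1: the first order condition.** Put $b=2C_1R\alpha$ and $K_*=K+\sqrt{Nx}/m\le N\alpha$. For a small absolute constant $\theta<1/8$, set
$$\xi_n=\min(1,b/\ell_n)\,\mathbf 1_{\{\ell_n<\theta R\}}.$$
Proposition 3.1(ii) gives $\mathbb E\xi_n\le b(\theta R)^{q-1}(C/R)^q\lesssim\alpha e^{-q}$. Thus $\mathbb Ee^{q\xi_n}\le1+e^q\mathbb E\xi_n\le e^{C\alpha}$, and it is likely that
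$$\sum_n\xi_n\le\frac{CN\alpha+x}q\lesssim K_*.\tag{14}$$
Work on this event and on those of Lemmas 4.2 and 4.3. Call $Y_n$ *far* if $\ell_n>b$. Since $b<\theta R$, regular observations are far, and by (14) at most $CK_*$ observations are not far.

Let $e^H\in\mathcal M_K$, so that $|H|\le b/2$. Work in an eigenbasis of $H$, and let $f_n$ be the function of Lemma 2.1 for $Y_n$. For far observations, put $\omega_n=1/d(Y_n,e^H)$. Each term of $V$ is $1$-Lipschitz, so (9) gives
$$\Big|\sum_{\rm far}\omega_n\nabla f_n(H)\Big|\lesssim K_*.$$
Also, $|\omega_n\ell_n-1|\le b/\ell_n$ for far observations, and
$$\sum_{\rm far}\omega_nZ_n=G-\sum_{\rm not\ far}u_n+\sum_{\rm far}(\omega_n\ell_n-1)u_n .$$
In the last two sums, the terms with $\ell_n<\theta R$ have total Frobenius norm at most $\sum\xi_n$. The others have total operator norm $\lesssim\alpha\sum\|u_n\|\lesssim N\alpha/\sqrt m$. Since $\nabla f_n(0)$ is the diagonal part of $-Z_n$, Lemma 4.2(i) now gives
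$$\sum_{\rm far}\omega_n\big(\nabla f_n(H)-\nabla f_n(0)\big)=W_1+W_2,\qquad\|W_1\|\lesssim\frac{N\alpha}{\sqrt m},\quad|W_2|\lesssim K_*.\tag{15}$$

**Step 2: truncation.** Let $\mu$ be a median of the eigenvalues of $H$. Cut $(H-\mu)_+$ into the layers
$$F_p=\min\{(H-\mu-p)_+,1\},\qquad p=0,1,2,\dots$$
Each layer has rank at most $m/2$. Both $F_p$ and $H-F_p$ are nondecreasing functions of $H$. So $\langle H^\circ,F_p\rangle\ge0$ by Chebyshev's sum inequality, and the bilinear forms $Q_M$ satisfy $Q_M(H-F_p,F_p)\ge0$ by Lemma 2.1(i).

Integrate the Hessian of $f_n$ from $0$ to $F_p$, and then from $F_p$ to $H$. Since $Q_M$ annihilates $I$, Lemma 2.1(ii) gives
$$\langle\nabla f_n(H)-\nabla f_n(0),F_p^\circ\rangle\ge\langle H^\circ,F_p\rangle+e^{-4}Q_{Y_n}(F_p)\ge0 .$$
Pair (15) with $F_p^\circ$, and keep only the regular observations, for which $\omega_n\gtrsim1/R$. With $n_p=\sqrt{\operatorname{rank}F_p}$, Lemma 4.3 gives
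$$\lambda^{-1}\langle H^\circ,F_p\rangle+|F_p|^2\le\gamma\,n_p|F_p|+\langle W,F_p\rangle .\tag{16}$$
Here $\gamma=C\alpha\le1/4$, and $W$ is a multiple of $W_2^\circ$ which does not depend on $p$ and satisfies $|W|\le\eta:=C\sqrt m\,K_*/N$.

By (16), $|F_p|\le\gamma n_p+\eta$. By construction, $n_0\le\sqrt m$ and $n_{p+1}\le|F_p|$. Let $J$ be the first index with $n_J\le4\eta$. For $p<J$ one has $|F_p|\le n_p/2$. These layers therefore decay geometrically, and
$$\sum_{p<J}|F_p|\le2|F_0|\le2(\gamma\sqrt m+\eta)\lesssim\sqrt m\,\alpha\asymp\sigma D\alpha.\tag{17}$$

Let $B=\sum_{p\ge J}F_p$. If $K\le c_0N/\sqrt m$, then $\eta<1/4$. Since $n_J^2$ is an integer, $n_J=0$ and $B=0$.

Otherwise, sum (16) over $p\ge J$. On the right,
$$\gamma\sum_{p\ge J}n_p|F_p|\le\frac18\sum_{p\ge J}(n_p^2+|F_p|^2)\le2\eta^2+\frac14\sum_{p\ge J}|F_p|^2 .$$
On the left, $\langle H^\circ,B\rangle\ge|B^\circ|^2\ge|B|^2/2$, because $B$ and $H-B$ are nondecreasing functions of $H$, and $\operatorname{rank}B\le m/2$. Hence $|B|^2\le4\lambda\eta^2+2\lambda\eta|B|$, and
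$$|B|\le4\lambda\eta\lesssim RK_*/N.$$
In this case $K_*\le(1+c_0^{-1/2})K$. The dependence on $c_0$ enters only the final constant.

The same argument applies to the layers $-\min\{(\mu-H-p)_+,1\}$. Since $d_S(e^H,I)=|H^\circ|\le|H-\mu I|$, this proves (11).

**Step 3: the determinant.** Let $\epsilon$ be the right-hand side of (11). For a large absolute constant $C_2$, put
$$t=C_2\big(\epsilon+\sqrt{\sigma Rx/N}+RK/N\big).$$
As $\sigma D\le R$, it suffices to show that it is likely that $|t(y)|\le t$ on $\mathcal M_K$. By Lemma 4.2(ii), one may assume $t\le R$. By symmetry, it suffices to exclude $t(y)>t$.

Suppose that $y\in\mathcal M_K$ has $t(y)>t$ and $d_S(y,I)\le\epsilon$. Put $L_n'=d_S(Y_n,y)$, so that $|L_n'-L_n|\le\epsilon$, and let $g(z,l)=z/\sqrt{z^2+l^2}$. By (9), the convex function $s\mapsto\sum_n\sqrt{(T_n-s)^2+L_n'^2}$ has chord slope at most $K$ between $t$ and $t(y)$. Almost surely no $T_n$ equals $t$, and so
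$$\sum_ng(T_n-t,L_n')\ge-K.\tag{18}$$

Let $\chi_n$ be the indicator of $\{L_n\ge c_3R,\ \ell_n\le R/c_3\}$. For small $c_3$, Proposition 3.1(ii) and Lemma 3.2(i) give $\mathbb E\chi_n\ge1/4$. So $\sum\chi_n\ge N/8$ is likely. When $\chi_n=1$, one has $L_n'\asymp R$ for large $C_2$, and hence $\partial_zg(z,L_n')\gtrsim1/R$ for $|z|\le|T_n|+t$. Moreover, $g$ is always nondecreasing in $z$, and $g(T_n,L_n')\le(T_n+2\epsilon)/\ell_n$. Treating $|T_n|\le t/2$ and $|T_n|>t/2$ separately gives
$$g(T_n-t,L_n')\le X_n-\frac{ct}R\chi_n,\qquad X_n=\frac{T_n+2\epsilon}{\ell_n}\,\mathbf 1_{\{|T_n|>t/2\}}.\tag{19}$$

The $X_n$ are independent and do not involve $y$. The symmetry of $T_n$ gives $\mathbb EX_n\lesssim\epsilon/R$. Put $\Theta_n=\beta T_n^2/\ell_n$ and $\nu=\sqrt{Rx/(\sigma N)}\le\beta t/32$. Since $\epsilon\le t/4$,
$$X_n^2\le4\sigma\Theta_n/\ell_n,\qquad\nu|X_n|\le\frac{4\nu T_n^2}{t\ell_n}\le\Theta_n/8 .$$
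By Lemma 3.2(ii), $\mathbb E[X_n^2e^{\nu|X_n|}]\lesssim\sigma/R$. Hence $\mathbb Ee^{\nu X_n}\le\exp[C(\nu\epsilon+\nu^2\sigma)/R]$, and it is likely that
$$\sum_nX_n\lesssim N\epsilon/R+\sqrt{N\sigma x/R}.$$
With (18) and (19), this gives $t\le C(\epsilon+\sqrt{\sigma Rx/N}+RK/N)$, where $C$ does not depend on $C_2$. This is a contradiction for $C_2>C$. □

### 4.3 Lower bounds and consistency

Part (i) of the next proposition concerns all estimators. Part (ii) concerns the median only.

**Proposition 4.4 (Sharpness).** *Let $m\ge2$ and $0<\sigma<\sigma_m$.*

*(i) Let $1\le x\le N$, and let $\tilde Y$ be any estimator based on $Y_1,\dots,Y_N$, possibly depending on $\sigma$. Each of the following events has probability at least $e^{-x}/4$ for some $\bar Y$:*
$$d(\tilde Y,\bar Y)\ge c\Big(\frac{\sigma D}{\sqrt N}+\sqrt{\frac{\sigma Rx}N}\Big),\qquad d_S(\tilde Y,\bar Y)\ge c\,\sigma\sqrt{\frac{D(D+x)}N}.$$

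*(ii) Let $1\le K\le N$. Each of the events $\Delta_K\ge cRK/N$ and $\Delta_K^S\ge c\sigma DK/N$ has probability at least $1/2$. If also $K\ge CN/\sqrt m$, so does the event $\Delta_K^S\ge cRK/N$.*

*Proof.* (i) The Kullback–Leibler divergence of $\mathcal L(I,\sigma)$ from $\mathcal L(e^H,\sigma)$ is $\mathrm{KL}(H)=\beta\,\mathbb E[d(Y,e^H)-\ell]$. Let $\|H\|\le1$. Lemma 2.1 gives
$$d^2(Y,e^H)\le\ell^2-2\langle Z,H\rangle+|H|^2+e^4Q_Y(H).$$
Using $\mathbb Eu=0$, (5) and Proposition 3.1,
$$\mathrm{KL}(H)\lesssim\beta|H|^2\Big(\frac1R+\frac hD\Big)\lesssim\frac{|H|^2}{\sigma^2D}.\tag{20}$$
For scalar $H$ of any size, the term $Q_Y$ is absent, and $\mathrm{KL}(H)\lesssim|H|^2/(\sigma R)$.

If two laws have divergence at most $x$, every test between them has an error probability of at least $e^{-x}/4$ [14, Theorem 2.2]. Apply this to a scalar $H$ of norm $c\sqrt{\sigma Rx/N}$, and to a traceless $H$ of norm $c\sigma\sqrt{Dx/N}\le1$. This gives the terms which involve $x$.

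For the remaining term, let $\Gamma$ be a standard Gaussian traceless symmetric matrix, conditioned on an event $\|\Gamma\|\le C\sqrt m$ of probability at least $1/2$. Take $\bar Y=e^H$, with $H=\epsilon\Gamma$ and $\epsilon=c\sigma\sqrt{D/N}$. For small $c$, one has $\|H\|\le1$, and by (20) the mutual information $\mathcal I$ between $H$ and the sample is at most $D$. For small $c'$, every ball of radius $c'\epsilon\sqrt D$ has prior mass at most $2(Cc')^{D-1}\le e^{-4D}$.

By Fano's inequality [15], an estimator of $H$ falls within this radius with probability at most $(\mathcal I+\log2)/(4D)<1/2$. By (2), for some $\bar Y$,
$$\mathbb P\big(d_S(\tilde Y,\bar Y)\ge c\sigma D/\sqrt N\big)\ge1/2.\tag{21}$$
Keeping the larger of the two relevant terms proves (i).

(ii) Take $\bar Y=I$, and let $y_0\in\mathcal M_0$. If $K$ copies of a point $z$ are added, any resulting median $y$ satisfies
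$$K\,d(y,z)\le V(z)-V(y)\le V(z)-V(y_0).\tag{22}$$

For the first event, put $t=cRK/N$. There is nothing to prove unless $d(y_0,I)\le t$. Let $z_\pm=e^{\pm t/\sqrt m}y_0$ and $d_n=d(Y_n,y_0)$. Then
$$\frac{V(z_+)+V(z_-)}2-V(y_0)\le\sum_n\Big(\sqrt{d_n^2+t^2}-d_n\Big)\le\sum_n\frac{t^2}{d_n+t}\le t^2\sum_n\ell_n^{-1}.$$
For small $c$, the right-hand side is at most $Kt/2$ with probability at least $1/2$. By (22), $\mathcal M_K$ then contains a point at distance at least $t/2$ from $y_0$. Hence $\Delta_K\ge t/4$.

For the third event, take $t$ of the same form, and assume $d_S(y_0,I)\le t$. Put
$$\Omega_1=(e_1e_1^\dagger)^\circ/|(e_1e_1^\dagger)^\circ|,\qquad z=y_0^{1/2}e^{t\Omega_1}y_0^{1/2}.$$
The matrix $\Omega_1$ is traceless, with trace norm at most $2$. So (2) gives $d^2(Y_n,z)\le d_n^2+4t(\|Z_n^\circ\|+t)+t^2$. If $L_n\ge2t$, then $d_n\ge L_n/2$. If $L_n<2t$, use the triangle inequality. In both cases,
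$$d(Y_n,z)-d_n\lesssim t(\|Z_n^\circ\|+t)/L_n .$$
By Lemma 3.2, $\mathbb EL^{-1}\lesssim1/R$ and $\mathbb E[\|Z^\circ\|/L]\lesssim\mathbb E\|u\|+\mathbb P(T^2>\ell^2/2)\lesssim m^{-1/2}$. Thus, with probability at least $1/2$, the sum of these bounds is at most $CNt(m^{-1/2}+t/R)\le Kt/2$. As before, $\Delta_K^S\ge t/4$.

For the second event, (21) applied to the median suffices when $K<20\sqrt N$. Otherwise, let $t=c\sigma DK/N$, $H=t\operatorname{diag}(\rho)/h$ and $z=e^H$. Then $\|H\|\le1$. The variable $V(z)-V(I)+\langle G,H\rangle$ is nonnegative, and has mean $\lesssim Nt^2/(\sigma D)$ by (20). Also, $\mathbb E|G|^2=N$. So, with probability at least $1/2$, this variable is at most $Kt/10$ and $|G|\le K/10$. Since $V(y)\ge V(I)-|G|\,d(y,I)$, (22) gives
$$d(y,z)\le t/5+(t+d(y,z))/10.$$
Hence $d(y,z)\le t/3$, and $\Delta_K^S\ge2t/3$. □

**Corollary 4.5 (Consistency).** *Let $m\ge2$, $\sigma\in(0,\sigma_m)$ and $K\le c_0N$ depend on $N$ in any way. Then $\Delta_K\to0$ in probability as $N\to\infty$ if and only if*
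$$\frac{\sigma^2}N\Big(m^4+\frac m\delta\Big)\to0\qquad\text{and}\qquad\frac{\sigma K}N\Big(\frac{m^2}{\sqrt\delta}+\frac m\delta\Big)\to0 .$$
*If $m$ and $\sigma$ are fixed and $K=o(N)$, then $\Delta_K\to0$ almost surely.*

*Proof.* By Proposition 3.1, $\sigma^2D^2+\sigma R\asymp\sigma^2(m^4+m/\delta)$. The equivalence then follows from Proposition 4.1 with arbitrary fixed $x$, and Proposition 4.4 with $x=1$. For the last claim, take $x=2\log N$ and apply the Borel–Cantelli lemma. □

The last claim with $K=0$ is Proposition 3.6 of [1].

## 5 Application to the breakdown of the shape

By Section 4, the cost of one outlier for the shape changes from $\sigma D/N$ to $R/N$ when $K$ is of order $N/\sqrt m$. As $\sigma\uparrow\sigma_m$, the first quantity stays bounded and the second diverges. This section locates the transition exactly, at the population level.

For $0<\kappa<1$, let $\mathcal M(\kappa,\sigma)$ be the set of medians of the laws $(\mathcal L(I,\sigma)+\kappa\pi)/(1+\kappa)$, where $\pi$ is any probability measure with a finite first moment. The proportion of outliers is $\kappa/(1+\kappa)$. The maximum bias of the shape is
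$$b_m(\kappa,\sigma)=\sup\{d_S(y,I):y\in\mathcal M(\kappa,\sigma)\}.$$
With $\Lambda$ as in Proposition 3.1, put
$$s_m=\sqrt{\frac3{m+1}},\qquad A(\tau)=\mathbb E\frac{\tau}{\sqrt{\tau^2+\Lambda^2}},\qquad B(\tau)=\mathbb E\frac{\Lambda}{\sqrt{\tau^2+\Lambda^2}},$$
$$\kappa_m=\inf_{\tau\ge0}\sqrt{A(\tau)^2+s_m^2B(\tau)^2}.$$

**Proposition 5.1 (Exact threshold).** *Fix $m\ge2$ and $0<\kappa<1$.*

*(i) If $\kappa<\kappa_m$, then $\sup_{\sigma<\sigma_m}b_m(\kappa,\sigma)<\infty$.*

*(ii) If $\kappa>\kappa_m$, then $b_m(\kappa,\sigma)\to\infty$ as $\sigma\uparrow\sigma_m$.*

*(iii) One has $\kappa_m=s_m$ for $m\ge5$, and $0<\kappa_m<s_m$ for $m=2,3,4$.*

The proof rests on a lemma about the function $\mathcal E(y)=\mathbb E\,d(Y,y)$. Since $Y$ has a density, $\mathcal E$ is differentiable and strictly convex. As in (9),
$$\mathcal M(\kappa,\sigma)=\{y:|\nabla\mathcal E(y)|\le\kappa\}.\tag{23}$$
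For a traceless symmetric $\Omega$ with $|\Omega|=1$, write $\mathcal E(t,l)$ for the value of $\mathcal E$ at $\exp(tI/\sqrt m+l\Omega)$.

**Lemma 5.2.** *Fix $m$ and $l>0$. Let $\sigma\uparrow\sigma_m$ along a sequence, and let $t$ and $\Omega$ vary with $(\beta-h)t\to\tau\in\mathbb R$. Then $\partial_t\mathcal E(t,l)\to A(\tau)$, and*
$$\liminf\,[\mathcal E(t,l)-\mathcal E(t,0)]\ge(s_ml-C_m)B(\tau),$$
*where $C_m$ depends only on $m$. If $\Omega=\Omega_1$, the upper limit of this difference is at most $s_ml\,B(\tau)$.*

*Proof.* Let $L'=d_S(Y,e^{l\Omega})$, so that $|L'-L|\le l$, and let $\vartheta=\operatorname{eig}(Z^\circ)/L$. By Proposition 3.1(iii), $(\beta-h)(T,L)\to(0,\Lambda)$ in law, and $\vartheta\to\rho/h$ in probability. Since
$$\partial_t\mathcal E(t,l)=\mathbb E\frac{t-T}{\sqrt{(t-T)^2+L'^2}}$$
has a bounded integrand, the first claim follows.

Put $w=L/\sqrt{(t-T)^2+L^2}$. This is a function of $r$, and $\mathbb Ew\to B(\tau)$. Expanding in $L'$, with a remainder between $0$ and $\min(2l,l^2/(2L))$, gives
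$$\mathcal E(t,l)-\mathcal E(t,0)=\mathbb E[w(L'-L)]+o(1).$$

Let $\zeta=\operatorname{eig}(-\Omega)$. By (2),
$$L'-L\le l\langle\vartheta,\zeta\rangle+l^2/(2L).$$
For a lower bound, put $X=Ue^{-l\Omega}U^\dagger$. By invariance, $L'=d(X,e^{-L\operatorname{diag}\vartheta})$. So (3) and summation by parts give
$$L'\ge|a(X)+L\vartheta|\ge L+\sum_{j<m}(\vartheta_j-\vartheta_{j+1})\log\det\nolimits_jX .$$
By the Cauchy–Binet formula, $\det_jX$ is at least $e^{l(\zeta_1+\dots+\zeta_j)}$ times the square of a $j\times j$ minor of a uniform rotation. The logarithm of this square is integrable. Hence
$$\mathbb E[L'-L\mid r]\ge l\langle\vartheta,\zeta\rangle-C_m .$$

It remains to evaluate $\langle\rho,\zeta\rangle$. The vector $\zeta$ is a nonnegative combination of the vectors $\varpi_j$, $1\le j<m$, obtained by centring $(1,\dots,1,0,\dots,0)$ with $j$ ones. These satisfy
$$\frac{\langle\rho,\varpi_j\rangle}{|\varpi_j|}=\frac{\sqrt{mj(m-j)}}2\ge\frac{\sqrt{m(m-1)}}2=hs_m .$$
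By the triangle inequality, $\langle\rho,\zeta\rangle\ge hs_m$. Equality holds for $\Omega=\Omega_1$, since $\zeta$ is then a multiple of $\varpi_{m-1}$. □

*Proof of Proposition 5.1.* (i) For $y\in\mathcal M(\kappa,\sigma)$,
$$d(y,I)-2R\le\mathcal E(y)-\mathcal E(I)\le\kappa\,d(y,I).$$
So $d(y,I)\le2R/(1-\kappa)$, and $(\beta-h)\,d(y,I)\le2D/(1-\kappa)$ by Proposition 3.1(i). In particular, the bias can be unbounded only as $\sigma\uparrow\sigma_m$.

The set $\mathcal M(\kappa,\sigma)$ is the image of $\mathcal P_m$ under the map $z\mapsto\operatorname{argmin}[\mathcal E+\kappa\,d(z,\cdot)]$. The minimiser is unique and stays in a compact set, so this map is continuous. Thus $\mathcal M(\kappa,\sigma)$ is connected, and it contains $I$.

Suppose that the bias is unbounded, and fix $l>C_m/s_m$. By connectedness, along a sequence $\sigma\uparrow\sigma_m$ there are points $\exp(tI/\sqrt m+l\Omega)$ in $\mathcal M(\kappa,\sigma)$. Along a subsequence, $(\beta-h)t\to\tau$. Convexity gives $\partial_l\mathcal E(t,l)\ge[\mathcal E(t,l)-\mathcal E(t,0)]/l$. Then (23) and Lemma 5.2 give
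$$\kappa^2\ge A(\tau)^2+(s_m-C_m/l)^2B(\tau)^2\ge\kappa_m^2-2C_m/l .$$
This is false for large $l$.

(ii) Choose $\tau$ with $A(\tau)^2+s_m^2B(\tau)^2<\kappa^2$. Put $t=\tau/(\beta-h)$ and $\Omega=\Omega_1$, and fix $l>0$. The group $\mathrm O(1)\times\mathrm O(m-1)$ preserves $\mathcal E$ and fixes $y=\exp(tI/\sqrt m+l\Omega_1)$. Its fixed tangent vectors are spanned by the $t$ and $l$ directions, so
$$|\nabla\mathcal E(y)|^2=(\partial_t\mathcal E)^2+(\partial_l\mathcal E)^2.$$
Invariance under $\mathrm O(m)$ gives $\partial_l\mathcal E(t,0)=0$. By convexity, for $l'>l$,
$$0\le\partial_l\mathcal E(t,l)\le\frac{\mathcal E(t,l')-\mathcal E(t,0)}{l'-l}.$$
Apply Lemma 5.2, and then let $l'\to\infty$. This shows that $\limsup|\nabla\mathcal E(y)|<\kappa$. By (23), $b_m(\kappa,\sigma)\ge l$ for all $\sigma$ close to $\sigma_m$.

(iii) Since $A+B\ge1$ for $\tau\ge0$, one has $\kappa_m>0$. The function $A^2+s_m^2B^2$ is continuous, and equals $s_m^2$ at $\tau=0$. For $\tau>0$, put $v=\sqrt{\tau^2+\Lambda^2}$ and $I_j=\mathbb E[\Lambda^jv^{-3}]$. Then
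$$(A^2+s_m^2B^2)'=2\tau\big(\mathbb E[v^{-1}]\,I_2-s_m^2\,\mathbb E[\Lambda v^{-1}]\,I_1\big).\tag{24}$$
Moments are log-convex, so $I_1/I_0\le I_3/I_2$. Consequently,
$$\frac{\mathbb E[\Lambda v^{-1}]}{\mathbb E[v^{-1}]}=\frac{I_3+\tau^2I_1}{I_2+\tau^2I_0}\le\frac{I_3}{I_2}.$$
Up to a common factor, $I_1,I_2,I_3$ are the moments of order $0,1,2$ of the function
$$z^{(m-5)/2}e^{-z}\big(z/\sqrt{\tau^2+z^2}\big)^3,\qquad z>0 .$$
For $m\ge5$, this function is log-concave. The second moment of a log-concave density on $(0,\infty)$ is at most twice its squared mean [16], so $I_1I_3\le2I_2^2$. As $s_m^2\le1/2$, the derivative (24) is nonnegative, and $\kappa_m=s_m$.

For $m\le4$, let $\tau\downarrow0$. The bracket in (24) tends to $(\mathbb E\Lambda^{-1})^2-s_m^2\,\mathbb E\Lambda^{-2}$. This is $-\infty$ for $m=2,3$, and $\frac49-\frac45$ for $m=4$. Hence $\kappa_m<s_m$. □

## 6 Conclusions

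The consistency theorem for the Riemannian median has been strengthened to the finite-sample bound (1). It holds for every $m\ge2$ and every admissible $\sigma$, provided that $N$ exceeds an absolute constant and that $x$ and $K$ are at most $c_0N$. Its stochastic terms are minimax optimal up to constants. Its outlier term is sharp for the median, and is not claimed to be optimal among all estimators.

For each fixed distribution, the median has breakdown point $1/2$. Uniformly over the Laplace family, the population threshold for its shape is $\kappa_m/(1+\kappa_m)$. This is below $1/2$ for every $m\ge2$, and equals $1/(1+\sqrt{(m+1)/3})$ for $m\ge5$. The behaviour exactly at this threshold, and the estimation of $\sigma$, have not been treated here.
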